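# Universal Realization Theorems on Connected, Locally Connected Polish Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kratsios showed that certain function spaces carry a universal approximator consisting of the iterates of one function under one continuous map. We determine exactly which locally connected Polish spaces carry such a dense orbit, and show that on the connected ones the statistics of the map can be prescribed.

Let $X$ be a connected, locally connected Polish space with more than one point, and let $\mu$ be a non-atomic Borel probability measure of full support. We prove that a measure-preserving transformation of a non-atomic standard probability space is isomorphic to a continuous, topologically mixing, $\mu$-preserving self-map of $X$ if and only if it has infinite order. The transformation need not be invertible or ergodic, and $X$ need not be locally compact. The map can be chosen to have any given countable dense set as an orbit. Consequently, every random element of $X$ has an almost surely dense orbit under a continuous map depending only on its law.

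**Keywords:** Universal Approximation, Microgenerated Architectures, Topological Mixing, Realization Problem, Peano Spaces, Randomization.

**Mathematics Subject Classification (2020):** 37A05, 37B02, 54F15, 41A65, 68T07.

## 1 Introduction

The universal approximation theorems of [6] and [9] assert that particular families of neural networks are dense in particular function spaces. In [15], Kratsios asked how far this phenomenon extends, and how few functions are needed to describe a dense family. His basic objects are *microgenerated* architectures $\{\phi^n(\sigma)\}_{n\ge0}$, built from one activation function $\sigma$ and one continuous self-map $\phi$ of the function space.

He obtained these on spaces homeomorphic to convex bodies in separable infinite-dimensional Fréchet spaces, or to compact connected manifolds of dimension at least two. On certain retracts of Banach spaces a third function was needed. He also showed that a suitably randomized activation reaches each given open set with positive probability.

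Two questions remain. Which spaces carry a microgenerated universal approximator? If the activation is drawn from a given law, which statistical behaviours can its iterates have?

The main tool of [15] is the theory of hypercyclic operators [8], and it cannot settle either question. Many function spaces have no linear structure. Some separable infinite-dimensional Banach spaces carry no frequently hypercyclic operator [23], and hence no operator with an ergodic invariant probability measure of full support.

For compact spaces, the first question has been studied in topological dynamics. Agronsky and Ceder [1] treated finite-dimensional Peano continua. Karasová and Vejnar [13] recently constructed an exact map with dense periodic points on every Peano continuum; see also [11, 12]. These results are topological and assume compactness.

The second question is a realization problem. Oxtoby and Ulam [20] constructed ergodic volume-preserving homeomorphisms of compact connected manifolds of dimension at least two; see also [2]. Lind and Thouvenot [19] realized the invertible ergodic transformations of finite entropy on the torus. Later universality theorems [21, 4] apply more widely, and [4] removes the entropy restriction on such manifolds. These theorems produce *some* invariant measure. On a manifold one can try to move it to the desired measure by a homeomorphism, but a general Peano continuum may have no homeomorphism other than the identity. On the interval, generic continuous Lebesgue-preserving maps are known to be almost everywhere invertible [3].

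In this work, we answer the first question for all locally connected Polish spaces (Theorem 3.2). We answer the second, up to isomorphism, for all connected ones and all non-atomic laws of full support (Theorems 2.1 and 3.1). The space, the invariant measure, the isomorphism type and one dense orbit can be chosen independently, provided that the transformation has infinite order. To our knowledge, realization in this generality is new even on $[0,1]$. Our maps are non-invertible as continuous maps, so the results complement the theorems on homeomorphisms just cited.

### 1.1 Spaces, Architectures and Models

**Definition 1.1 (Peano Space).** A *Peano space* is a connected, locally connected Polish space with more than one point. No compactness is assumed. A Borel probability measure on it is *admissible* if it has no atoms and charges every non-empty open set.

A Peano space has no isolated points. Each non-empty open subset therefore contains a Cantor set, so admissible measures exist.

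**Definition 1.2 (Microgenerated Universal Approximator).** Following [15], a *microgenerated universal approximator* on $X$ is a dense orbit $\{\phi^n(\sigma)\}_{n\ge0}$ of a continuous map $\phi:X\to X$.

The map $\phi$ is *topologically mixing* if, for all non-empty open $U,U'$, the set $\phi^k(U)$ meets $U'$ for all large $k$. It is *exact* if every non-empty open $U$ satisfies $\phi^k(U)=X$ for some $k$.

**Definition 1.3 (Systems and Models).** A *system* $(\Omega,m,T)$ is a standard Borel space with a non-atomic probability measure $m$ and a measure-preserving map $T$. It has *finite order* if $T^k=\mathrm{id}$ almost everywhere for some $k\ge1$, and *infinite order* otherwise.

An *isomorphism* of probability spaces is a measure-preserving map that restricts to a Borel bijection between conull Borel sets. A *continuous model* of a system on $(X,\mu)$ is a continuous map $\phi:X\to X$ such that
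$$\phi\circ\pi=\pi\circ T\quad\text{a.e.}$$
for some isomorphism $\pi:(\Omega,m)\to(X,\mu)$. Such a map preserves $\mu$.

We write $\lambda$ for Lebesgue measure. Inclusions between subsets of $\Omega$ are understood modulo null sets. Standard facts about Polish spaces and their measures can be found in [14].

### 1.2 Organization of Paper

Section 2 proves the realization theorem and gives examples. Section 3 identifies the systems and the locally connected spaces for which such a result can hold. Section 4 treats random activations. The technical lemmas are proved in Appendix A.

## 2 Universal Realization via Interval Maps

**Theorem 2.1 (Universal Realization).** *Let $X$ be a Peano space, $\mu$ an admissible measure, and $(\Omega,m,T)$ a system of infinite order. Let $D=\{y_1,y_2,\dots\}$ be dense in $X$, let $\sigma\in D$, and let $2\le w_1\le w_2\le\cdots$ tend to infinity. Then there is a continuous map $\phi:X\to X$ such that:*

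*(i) $\phi$ is a continuous model of $(\Omega,m,T)$ on $(X,\mu)$;*

*(ii) $\phi$ is topologically mixing and has dense periodic points, and it is exact if $X$ is compact;*

*(iii) $\{\phi^n(\sigma)\}_{n\ge0}=D$, and each $y_j$ is reached within $jw_j$ steps.*

We keep these hypotheses throughout Sections 2.1 and 2.2, fix a complete metric on $X$, and put
$$J=[0,1]\ \text{ if $X$ is compact},\qquad J=[0,1)\ \text{ otherwise}.$$
The map will be $\phi=g\circ\psi$, for an encoder $\psi:X\to J$ and a decoder $g:J\to X$. Local connectedness is used only to build $g$. The remaining unknown $\psi$ is real-valued, so it can be modified by convex interpolation.

### 2.1 The Decoder

**Definition 2.2 (Decoder).** A *decoder* is a pair $(g,E)$, where $g:J\to X$ is a continuous isomorphism from $(J,\lambda)$ to $(X,\mu)$, and $E\subset(0,1)$ is a countable dense set on which $g$ is injective.

The range of a decoder is dense, since $\mu$ has full support. Measure-preserving curves onto compact Peano spaces were studied by Schoenfeld [22]. We need a version that is almost everywhere injective and does not require compactness.

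**Proposition 2.3.** *There is a decoder with $g(E)=D$.*

**Proof.** Call a subset of $X$ *thin* if it is compact and zero-dimensional. We use three properties.

- Thin sets are nowhere dense, because every non-empty open set contains a connected set with more than one point.
- A thin set splits into finitely many disjoint thin sets, each lying in a connected open set of arbitrarily small diameter.
- Every open set can be approximated in measure from inside by thin sets. Indeed, take a countable base with null boundaries, delete those boundaries, and use inner regularity.

We start with a continuous $\gamma_0:J\to X$ and a closed nowhere dense set $C_0\subset J$ such that $\gamma_0(C_0)$ is dense. If $X$ is compact, extend a continuous surjection from the Cantor set by Lemma A.1. Otherwise, take $C_0=\{1-1/j:j\ge1\}$ and concatenate paths through a dense sequence.

Next we describe an *insertion*. Suppose that we have a continuous $\gamma:J\to X$, a closed nowhere dense $C\subset J$, a connected open set $U$ meeting $\gamma(J)$, and a non-empty thin set $K\subset U$. Choose a non-degenerate interval $[a,b]\subset\gamma^{-1}(U)\setminus C$ and a homeomorphic copy $C_K\subset(a,b)$ of $K$. By Lemma A.1, we can redefine $\gamma$ on $(a,b)$ so that it remains continuous, stays in $U$ there, and maps $C_K$ homeomorphically onto $K$. We then add $C_K$ to $C$, which remains closed and nowhere dense. Finitely many insertions can be made on disjoint intervals.

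We insert two kinds of sets: pairwise disjoint thin *mass sets*, and single points of $D$, each used once. Let $(Z_n)$ be a base of non-empty open intervals for $(0,1)$. At step $n$, make the following insertions on disjoint intervals, always with $\operatorname{diam}U<2^{-n}$.

1. Choose $U$ meeting $\gamma_{n-1}(Z_n)$. Using intervals inside $Z_n$, insert a new mass set of positive measure and an unused point of $D\cap U$.
2. Insert $y_n$ if it is still unused.
3. Insert finitely many further mass sets, so that the mass sets have total measure greater than $1-2^{-n}$.

These choices are possible because the earlier mass sets have closed nowhere dense union, and because the path still agrees with $\gamma_0$ on $C_0$.

The paths $\gamma_n$ converge uniformly to a continuous map $\gamma$, and the values on each $C_K$ never change after its insertion. Pull $\mu|_K$ back to $C_K$ for each mass set $K$, and let $\lambda'$ be the sum of these measures. Then $\lambda'$ is a non-atomic probability measure charging every $Z_n$, and $\gamma$ is an isomorphism from $(J,\lambda')$ to $(X,\mu)$. The parameters of the inserted points form a dense set $E'\subset(0,1)$, which $\gamma$ maps bijectively onto $D$.

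The distribution function $h$ of $\lambda'$ is a homeomorphism of $J$ carrying $\lambda'$ to $\lambda$. Take $g=\gamma\circ h^{-1}$ and $E=h(E')$. ∎

### 2.2 The Encoder

Theorem 2.1 follows from Proposition 2.3 and the next result.

**Proposition 2.4.** *For every decoder $(g,E)$ with $g(E)=D$, there is a continuous $\psi:X\to J$ such that $g\circ\psi$ satisfies (i)–(iii) of Theorem 2.1. Moreover, $\psi$ carries $\mu$ to $\lambda$, and it is an isomorphism if $T$ is.*

We construct $\psi$ and $\pi$ together. At each stage, the value $\psi(x)$ is confined to a window, and a finite coding of $T$ exhibits every sequence of transitions that the windows allow. This supplies the freedom needed to narrow the windows without changing any earlier coding.

**Definition 2.5 (Towers and Codings).** A *tower* is a sequence $(B_0,\dots,B_k)$ of pairwise disjoint measurable subsets of $\Omega$ with $m(B_k)>0$ and $B_i=T^{-1}B_{i+1}$ for $i<k$. A *coding* is a measurable map $\xi$ from $\Omega$ to a finite alphabet. It *displays* the word $a_0\cdots a_k$ if some tower satisfies $B_i\subset\{\xi=a_i\}$ for all $i$.

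Painting words on towers is a standard device in the construction of topological models; see, for example, [17]. We use the following form, which does not need invertibility and is proved in Appendix A.

**Lemma 2.6 (Painting).** *Let $\mathcal Z$ be a finite measurable partition of $\Omega$, let $\zeta$ be a coding, and let $\varepsilon>0$. For each letter $a$, put*
$$\Omega_a=\bigcup\{Z\in\mathcal Z:\ m(Z\cap\{\zeta=a\})>0\}.$$
*Call $a_0\cdots a_k$ feasible if some tower satisfies $B_i\subset\Omega_{a_i}$ for all $i$. Then there is a coding $\xi'$ that displays every feasible word and satisfies*
$$m(\xi'\ne\zeta)<\varepsilon,\qquad m(Z\cap\{\xi'=a\})=m(Z\cap\{\zeta=a\})\quad\text{for all }Z,a.$$

Let $\tau:X\to J$ be a Borel almost-everywhere inverse of $g$, and let $e:D\to E$ be the inverse of $g|_E$. Put
$$\hat\mu=\mu+\sum_j2^{-j}\delta_{y_j}.$$
A number $t\in(0,1)\setminus E$ is *regular* for a continuous function $\psi$ if $\hat\mu(\psi=t)=0$. All but countably many $t\in(0,1)$ are regular.

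If $X$ is not compact, fix a continuous $\psi_0:X\to[0,1)$ with supremum $1$. If $X$ is compact, put $\psi_0=0$.

**Definition 2.7 (Scheme).** A *scheme* consists of the following data.

- A continuous function $\psi:X\to J$.
- A partition of $J$ into intervals, called *bins*, by finitely many cut points that are regular for $\psi$. Each cut point belongs to the bin on its right. We write $I^\circ$ for the interior of a bin $I$ in $J$, and $I^*$ for the union of $I$ and its neighbours.
- Finitely many disjoint non-empty open *regions* $O\subset X$, whose union has full $\hat\mu$-measure. Each has a *window* $V(O)$, which is an interval and a union of bins. A bin $I$ is *inner* for $O$ if $I^*\subset V(O)$.
- Finitely many disjoint Borel *cells* $P\subset X$ of positive $\mu$-measure, with $\mu$-conull union. Each cell $P$ lies in a region $O(P)$, and $\tau(P)$ lies in a bin $b(P)$.
- A coding $\xi$ whose letters are the cells.

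Write $P\to Q$ if $b(Q)\subset V(O(P))$. A *walk* is a word $P_0\cdots P_k$ with $P_i\to P_{i+1}$ for all $i<k$. We require:

**(S1)** If $x\in O$, then the bin containing $\psi(x)$ is inner for $O$.

**(S2)** $m(\xi=P)=\mu(P)$ for every cell, and $\xi(\omega)\to\xi(T\omega)$ almost everywhere.

**(S3)** The coding displays every walk.

**(S4)** For some $k\ge1$, called an *index*, every ordered pair of cells is joined by a walk with exactly $k$ arrows.

**(S5)** If $X$ is not compact, then $\max(\psi,s)=\max(\psi_0,s)$ for some $s<1$.

Every region contains a cell, every bin equals $b(P)$ for some cell, and every point of $D$ lies in a region. Any integer larger than an index is again an index.

A scheme with coding $\xi'$ *refines* one with coding $\xi$ if each new cell lies in an old cell and $\xi'(\omega)\subset\xi(\omega)$ almost everywhere. We use three kinds of refinement.

**Lemma 2.8 (Subdivision).** *In a scheme, add finitely many regular cut points. Split each region, up to a $\hat\mu$-null set, into finitely many non-empty open sets which inherit its window. Let $A\subset\Omega$ be measurable and $\varepsilon>0$. These data belong to a refining scheme with the same function and index, in which $A$ differs by measure less than $\varepsilon$ from a union of fibres of the coding.*

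**Proof.** Split each cell $P$ into Borel sets of measures $m(\{\xi=P\}\cap A)$ and $m(\{\xi=P\}\setminus A)$. Intersect these with the new regions and the $\tau$-preimages of the new bins, and discard null sets. The resulting sets are the new cells.

Since $m$ is non-atomic, there is a coding $\zeta$ by the new cells that refines $\xi$, has the correct law, and has $A$ as a union of fibres. Apply Lemma 2.6 with the partition into fibres of $\xi$.

For new cells $P'\subset P$ and $Q'\subset Q$, we have $P'\to Q'$ exactly when $P\to Q$. Hence every new walk is feasible, and (S2)–(S4) follow. Conditions (S1) and (S5) are inherited. ∎

The second refinement will prevent the limiting encoder from taking the value $1$ when $1\notin J$.

**Lemma 2.9 (Sealing).** *Suppose that $X$ is not compact, and let $\delta>0$. A scheme of index $k$ has a refinement of index $k+1$, with the same function and with no window enlarged, for which the following holds. There is $t<1$ such that $V(O)\subset[0,t]$ for every region $O$ not contained in $\{\psi_0>1-\delta\}$.*

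**Proof.** Let $I_\infty$ be the last bin. By (S5), we can choose a regular $s\in I_\infty^\circ$ with $s>1-\delta$ and
$$W:=\{\psi>s\}=\{\psi_0>s\}.$$
This open set is non-empty. Apply Lemma 2.8 so that each region lies in $W$ or in $\{\psi<s\}$. Call the regions and cells inside $W$ *remote*. By (S1), the window of a remote region contains $I_\infty$.

The measurable sets $B$ with $T^{-1}B\subset\{\xi\text{ is remote}\}$ are closed under countable unions. Let $H$ be the largest such set modulo null sets. If $P$ is remote and $b(Q)=I_\infty$, then $PQ$ is displayed. Therefore
$$m(H\cap\{\xi=Q\})>0\qquad\text{whenever }b(Q)=I_\infty. \tag{2.1}$$

Choose regular $t',t$ with $s<t'<t<1$, such that $1-t$ is smaller than all the numbers in (2.1). Cut $I_\infty$ at $t'$ and $t$, and subdivide the cells accordingly. Call the new cells with bin $[t,1)$ *tip cells*. Remove $[t,1)$ from the windows of all non-remote regions. Since $\psi<s$ on those regions, (S1) still holds. For new cells $P'\subset P$ and $Q'\subset Q$,
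$$P'\to Q'\iff
\begin{cases}
P\text{ is remote},&\text{if $Q'$ is a tip cell},\\
P\to Q,&\text{otherwise}.
\end{cases} \tag{2.2}$$

Define a coding $\zeta$ refining $\xi$ as follows. If $Q$ contains a tip cell, assign it to a subset of $H\cap\{\xi=Q\}$ of the correct measure. This does not exhaust that set, by the choice of $t$. For every old cell $Q$, distribute the remaining parts of $\{\xi=Q\}\cap H$ and of $\{\xi=Q\}\setminus H$ among its non-tip subcells, in proportion to their measures.

Apply Lemma 2.6 with the partition generated by $\xi$ and $H$. Here $\Omega_{Q'}=\{\xi=Q\}\cap H$ for a tip cell, and $\Omega_{Q'}=\{\xi=Q\}$ otherwise. The new coding takes tip values only on $H$, so (S2) follows from (2.2).

To check (S3), project a new walk to an old walk. If the new walk begins with a tip cell, prefix a remote cell to its projection. Take a tower displaying the resulting old walk. Every level corresponding to a tip cell is preceded by a remote level, and so lies in $H$. Thus the new walk is feasible.

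Finally, let $P'\subset P$ and $Q'\subset Q$ be new cells. Choose an old cell $R\to Q$, taking $R$ remote if $Q'$ is a tip cell. Take an old walk with $k$ arrows from $P$ to $R$. Every old cell has a non-tip subcell, so this walk lifts to one that starts at $P'$ and then uses only non-tip cells. Appending $Q'$ proves (S4). Condition (S5) is unchanged. ∎

The third refinement narrows the windows. Its combinatorial part is a variant of state splitting in symbolic dynamics [18].

**Lemma 2.10 (Narrowing).** *Consider a scheme of index $k$. Let $F\subset D$ be finite, and let $v:F\to E$ be such that the bin of each $v(x)$ is inner for the region containing $x$. Then there is a refining scheme of index $k+1$, with the same bins, whose function $\psi'$ has the following properties:*

*(a) $\psi'=v$ on $F$;*

*(b) $\|\psi'-\psi\|_\infty$ is at most the length of the longest old window;*

*(c) the new regions are the non-empty sets $\psi'^{-1}(I^\circ)$, with windows $I^*$.*

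**Proof.** *Transition weights.* Fix a cell $P$, with region $O$. For a bin $L$, put
$$Z_{P,L}=\{\omega:\ \xi(\omega)=P,\ b(\xi(T\omega))=L\}.$$
By (S2) and (S3), this set has positive measure exactly when $L\subset V(O)$.

The inner bins for $O$ form a non-empty run of consecutive bins. This run omits at most the first and last bins of $V(O)$. Form a bipartite graph with the inner bins $I$ on one side and the bins $L\subset V(O)$ on the other, joining $I$ to $L$ when $L\subset I^*$. This graph is connected.

Choose positive weights $q^0_P(I,L)$ on its edges with $\sum_Iq_P^0(I,L)=m(Z_{P,L})$, and put $n_P^0(I)=\sum_Lq_P^0(I,L)$. On a connected bipartite graph, every pair of marginals with equal totals comes from a real edge weighting. Hence there is $\eta>0$, valid for all cells, with the following property. Whenever
$$\sum_In_P(I)=\mu(P),\qquad \max_I|n_P(I)-n_P^0(I)|<\eta, \tag{2.3}$$
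there are positive edge weights $q_P$ such that
$$\sum_Lq_P(I,L)=n_P(I),\qquad \sum_Iq_P(I,L)=m(Z_{P,L}). \tag{2.4}$$

*The function.* Split each cell $P$ into Borel sets $P_I$ of measures $n_P^0(I)$. Choose compact sets $K_{P,I}\subset P_I\setminus F$ of total measure greater than $1-\eta$. Attach to $K_{P,I}$ a value in $I^\circ$, and to each singleton $\{x\}\subset F$ the value $v(x)$. This gives finitely many disjoint compact sets $K_\alpha$, with values $t_\alpha\in J$ that are not cut points.

Choose continuous $\chi_\alpha:X\to[0,1]$ equal to $1$ on $K_\alpha$. We require the sets $\{\chi_\alpha>0\}$ to be disjoint, each lying in the region containing $K_\alpha$. If $X$ is not compact, we also require them to lie in $\{\psi<s\}$ for a common $s<1$. For $p\in[1,2]$, put
$$\psi'=\psi+\sum_\alpha\chi_\alpha^{\,p}\,(t_\alpha-\psi).$$
By (S1) and convexity, $\psi'$ maps each old region into the union of its inner bins. Outside the regions it equals $\psi$. This gives (a) and (b), and the last requirement on the $\chi_\alpha$ gives (S5).

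Fix $x$ such that $\psi(x)$ is not a cut point. The map $p\mapsto\psi'(x)$ is either injective or constantly equal to $\psi(x)$ or some $t_\alpha$. So it hits a cut point for only finitely many $p$. By Fubini's theorem, we can fix $p$ so that all cut points are regular for $\psi'$. Define the regions and windows by (c). Then (S1) holds.

*Cells and coding.* For $I$ inner for $O(P)$, put
$$(P,I)=P\cap\psi'^{-1}(I^\circ),\qquad n_P(I)=\mu\big((P,I)\big).$$
The sets $(P,I)$ and $P_I$ agree on the union of the compact sets $K_{Q,L}$. Thus (2.3) holds, and we obtain weights as in (2.4). In particular, the sets $(P,I)$ have positive measure. They are the new cells, and
$$(P,I)\to(Q,L)\iff b(Q)\subset I^*.$$

Let $\zeta$ take the value $(P,I)$ on a part of $Z_{P,L}$ of measure $q_P(I,L)$. Apply Lemma 2.6 with the partition $\{Z_{P,L}\}$. Here
$$\Omega_{(P,I)}=\{\xi=P,\ b(\xi\circ T)\subset I^*\},$$
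so (2.4) gives (S2).

Let $(P_0,I_0)\cdots(P_r,I_r)$ be a new walk, and choose an old cell $P_{r+1}$ with bin $I_r$. Then $P_0\cdots P_{r+1}$ is an old walk. The first $r+1$ levels of a tower displaying it show that the new walk is feasible. This proves (S3).

For (S4), fix new cells $(P,I)$ and $(Q,L)$. Take an old walk $R_0\cdots R_k$ with $b(R_0)=I$ and $R_k=Q$. For $i<k$, choose a bin $I_i$, inner for $O(R_i)$, with $b(R_{i+1})\subset I_i^*$. Then
$$(P,I)\to(R_0,I_0)\to\cdots\to(R_{k-1},I_{k-1})\to(Q,L)$$
is a new walk with $k+1$ arrows. ∎

**Proof of Proposition 2.4.**

*Step 1: the induction.* Start with the function $\psi_0$, one bin $J$, one region $X$ with window $J$, and one cell $X$. By Lemma A.2(i), this is a scheme $\mathfrak S_0$ of index $1$. This is the only use of the infinite order of $T$.

Along with the schemes, we maintain a list $x_0=\sigma,x_1,\dots,x_l$ of distinct points of $D$. At the end of each round the current function satisfies
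$$\psi(x_i)=e(x_{i+1})\qquad(i<l). \tag{2.5}$$
Initially $l=0$. Let $(A_n)$ list a countable dense subset of the measure algebra of $\Omega$, with every member repeated infinitely often. Round $n\ge1$ has four parts.

1. If $X$ is not compact, apply Lemma 2.9 with $\delta=1/n$. In either case, the current scheme has index $k=2n$.

2. Treat in order the finitely many $j$ with $\lfloor w_j/2\rfloor=n$. If $y_j$ is not yet on the list, choose a walk $P_0\cdots P_k$ with $x_l\in O(P_0)$ and $e(y_j)\in b(P_k)$. Each open set $b(P_i)^\circ\cap g^{-1}(O(P_i))$ has Lebesgue measure at least $\mu(P_i)$, so it contains infinitely many points of $E$. We can therefore append distinct new points $x_{l+1},\dots,x_{l+k}=y_j$ with
$$x_{l+i}\in O(P_i),\qquad e(x_{l+i+1})\in b(P_{i+1})\subset V(O(P_i))\qquad(0\le i<k).$$

3. Apply Lemma 2.8 with $A=A_n$, $\varepsilon=1/n$, and bins of length at most $2^{-n}$. The values chosen in part 2 are not cut points, so they are interior to their windows. Take the bins small enough that these values lie in inner bins. The values already imposed by (2.5) lie in inner bins by (S1).

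4. Apply Lemma 2.10 to impose (2.5) on the extended list.

Call the resulting scheme $\mathfrak S_n$, with function $\psi_n$ and coding $\xi_n$. Its windows have length at most $3\cdot2^{-n}$. By Lemma 2.10(b), $\|\psi_{n+1}-\psi_n\|_\infty\le3\cdot2^{-n}$. Hence the $\psi_n$ converge uniformly to a continuous function, henceforth denoted by $\psi:X\to[0,1]$.

*Step 2: the isomorphism.* For almost every $\omega$, the bins $b(\xi_n(\omega))$ are nested. Let $\theta(\omega)$ be the common point of their closures. By (S2), each bin $I$ of $\mathfrak S_n$ satisfies
$$m(b(\xi_n)=I)=\mu(\tau^{-1}I)=\lambda(I).$$
It follows that $\theta$ has law $\lambda$, and that $\{\theta\in I\}=\{b(\xi_n)=I\}$ modulo null sets. Thus $\pi=g\circ\theta$ is defined almost everywhere, carries $m$ to $\mu$, and satisfies $\tau\circ\pi=\theta$ almost everywhere.

The assignments $P\mapsto\{\xi_n=P\}$ define a measure-preserving Boolean homomorphism on the algebra generated by all cells, modulo null sets. It agrees with $\pi^{-1}$ on the $\tau$-preimages of finite unions of bins. These sets are dense in the measure algebra of $X$, because $\tau$ is an isomorphism. Both maps are isometries, so they agree on every cell. Therefore, for every scheme in the construction, including the intermediate ones,
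$$\pi(\omega)\in\xi(\omega)\quad\text{a.e.} \tag{2.6}$$

The range of $\pi^{-1}$ in the measure algebra of $\Omega$ is closed. By (2.6) and part 3, it contains a set within $1/n$ of $A_n$, so it is the whole measure algebra. Applying this to a countable separating family shows that $\pi$ is injective on a conull Borel set. By the Lusin–Souslin theorem, $\pi$ is an isomorphism, and hence so is $\theta$.

*Step 3: the conjugacy.* By (S2) and (2.6), in every scheme and for almost every $\omega$,
$$\theta(T\omega)\in V(O),\quad\text{where $O$ is the region containing }\pi(\omega). \tag{2.7}$$
Together with (S1), this gives $|\theta\circ T-\psi_n\circ\pi|\le3\cdot2^{-n}$ almost everywhere. Hence
$$\psi\circ\pi=\theta\circ T\quad\text{a.e.} \tag{2.8}$$
So $\psi$ carries $\mu$ to $\lambda$, and is an isomorphism if $T$ is.

Suppose that $X$ is not compact. Applying (2.7) and (2.8) to the sealed scheme of round $n$ gives $t_n<1$ such that $\psi\le t_n$ almost everywhere on the open set $\{\psi_0<1-1/n\}$. By continuity and full support, the inequality holds everywhere on that set. These sets cover $X$.

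In both cases, therefore, $\psi(X)\subset J$. The map $\phi=g\circ\psi$ is continuous on all of $X$, and (2.8) gives $\phi\circ\pi=\pi\circ T$ almost everywhere. This proves (i).

*Step 4: topological dynamics.* Put $S=\psi\circ g:J\to J$. Then $S\circ\theta=\theta\circ T$ almost everywhere. Any two non-empty open sets $Z,Z'\subset J$ contain bins of a common scheme. By (S3) and (S4),
$$m(\theta\in Z,\ \theta\circ T^k\in Z')>0\qquad\text{for all large }k.$$
Thus $S$ is topologically mixing.

If $0<a<b<1$, then for large $k$ the interval $S^k[a,b]$ meets both $(0,a)$ and $(b,1)$. It therefore contains $[a,b]$, and $S^k$ has a fixed point in $[a,b]$. Since $\phi\circ g=g\circ S$ and $g$ has dense range, $\phi$ is topologically mixing and has dense periodic points.

Now suppose that $X$ is compact, so that no sealing occurs. Let $I$ be a bin and $k$ an index of $\mathfrak S_n$. We claim that, for every $r\ge n$ and every bin $L$ of $\mathfrak S_r$,
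$$m(\theta\in I,\ \theta\circ T^k\in L)>0. \tag{2.9}$$
For $r=n$, this follows from (S3) and (S4). Assume it for $L$, and let $L'\subset L$ be a bin of $\mathfrak S_{r+1}$. In the subdivided scheme of round $r+1$, (2.9) and (S2) give a walk $P_0\cdots P_k$ with $b(P_0)\subset I$ and $b(P_k)\subset L$. The window of $O(P_{k-1})$ is a union of bins of $\mathfrak S_r$, so it contains $L$. We may thus replace $P_k$ by a cell with bin $L'$, and (S3) gives (2.9) for $L'$.

By (2.9), the compact set $S^k(\overline I)$ is dense, and so equals $[0,1]$. Hence $\phi^k(g(\overline I))=g([0,1])=X$. Every non-empty open subset of $X$ contains some $g(\overline I)$, so $\phi$ is exact. This proves (ii).

*Step 5: the prescribed orbit.* Equation (2.5) passes to the limit, so $\phi(x_i)=x_{i+1}$ for all $i$. The list exhausts $D$. Treating $y_i$ adds at most $w_i$ points to it, so $y_j$ is reached within $w_1+\dots+w_j\le jw_j$ steps. This proves (iii). ∎

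### 2.3 Consequences and Examples

On spaces homeomorphic to a separable infinite-dimensional Banach space, [15, Theorem 2.2] characterizes universal approximators by the dense orbits they contain. That argument rests on Grivaux's theorem on prescribed linear orbits [7]. With a non-linear generator, the characterization holds on every Peano space.

**Corollary 2.11.** *Let $\mathcal N$ be a subset of a Peano space, and let $\sigma\in\mathcal N$. Then $\mathcal N$ is dense if and only if it contains a microgenerated universal approximator starting at $\sigma$.*

**Proof.** If $\mathcal N$ is dense, apply Theorem 2.1 to a countable dense set $D\subset\mathcal N$ containing $\sigma$. The converse is immediate. ∎

**Remark 2.12.** Take $w_j=2+\log j$ in Theorem 2.1. The $j$-th network of any dense list is then specified by an iteration count with $(1+o(1))\log_2j$ binary digits at most. To leading order, microgeneration costs nothing in description length.

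**Example 2.13 (Retracts).** A retract of a separable Banach space is closed, connected and locally connected. If it has more than one point, it is a Peano space. Thus two functions suffice where [15, Theorem 2.21] uses three, and the Lipschitz hypothesis made there is unnecessary.

**Example 2.14 (Further Spaces).** Each of the following is a Peano space whenever it has more than one point.

- Complete separable length spaces, since their open balls are path-connected.
- The Borel probability measures on a Polish space, with the weak topology, since this space is convex and has a base of convex sets.
- The components of $C(K;M)$, for a compact metric space $K$ and a separable Riemannian manifold $M$. Nearby maps are joined by geodesic interpolation.
- Separable, completely metrizable topological vector spaces, since balanced neighbourhoods are connected. These include the rigid space of [10], whose only continuous linear self-maps are scalar multiples of the identity.

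## 3 Converses to the Realization Theorem

We first show that the hypothesis on the system is sharp.

**Theorem 3.1 (Realizable Systems).** *Let $X$ be a Peano space with an admissible measure $\mu$, and let $(\Omega,m,T)$ be a system.*

*(i) The system has a topologically mixing continuous model on $(X,\mu)$ if and only if it has infinite order.*

*(ii) It has a continuous model on every Peano space, with every admissible measure, if and only if it has infinite order or $T=\mathrm{id}$ almost everywhere.*

*(iii) It has a continuous model on $([0,1],\lambda)$ if and only if it is as in (ii), or $T^2\omega=\omega\ne T\omega$ almost everywhere.*

**Proof.** Theorem 2.1 supplies the models in the case of infinite order, and the identity is its own model. Suppose that $T^k=\mathrm{id}$ almost everywhere and that $\phi$ is a continuous model. Then $\phi^k=\mathrm{id}$ on a dense set, and hence everywhere. So $\phi$ is a homeomorphism and is not topologically mixing. This proves (i).

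The only Lebesgue-preserving homeomorphism of $[0,1)$ is the identity, which proves (ii). On $[0,1]$ there is also $t\mapsto1-t$. Every almost everywhere free involution is isomorphic to this map: choose a Borel linear order on $\Omega$, identify $\{\omega<T\omega\}$ with $[0,\tfrac12)$, and extend equivariantly. This proves (iii). ∎

Next we remove connectedness and classify the spaces.

**Theorem 3.2 (Microgenerated Spaces).** *A non-empty, locally connected Polish space $X$ carries a microgenerated universal approximator if and only if one of the following holds:*

*(a) $X$ is discrete;*

*(b) $X$ has finitely many components, and those with more than one point are either all compact or all non-compact.*

**Proof.** The components of $X$ are open and closed, and those with more than one point are Peano spaces.

Suppose that $\phi$ has a dense orbit and that $X$ is not discrete. Some component is infinite, so the orbit visits it infinitely often. The induced orbit on the set of components is therefore eventually periodic. It visits every component, so there are finitely many. The components outside the eventual cycle are visited only once, and are thus points.

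Let $Y,Y'$ be consecutive components of the cycle. Then $\phi(Y)$ contains all but at most one of the orbit points in $Y'$. If $Y'$ is a Peano space, it follows that $\phi(Y)$ is dense in $Y'$, and so $Y$ is a Peano space. Going backwards around the cycle, all its components are Peano spaces, and each has dense image in the next. If one is compact, then so is the next. This gives (b).

Conversely, a discrete Polish space is countable, so an enumeration gives a dense orbit. Otherwise assume (b), and let $X_1,\dots,X_p$ be the components with more than one point. They share the same interval $J$. Give each an admissible measure. Propositions 2.3 and 2.4, applied to an irrational rotation, provide continuous isomorphisms $g_i:J\to X_i$ and $\psi_i:X_i\to J$. The composition
$$G=g_p\circ\psi_{p-1}\circ g_{p-1}\circ\cdots\circ\psi_1\circ g_1:J\to X_p$$
is again a continuous isomorphism. Choose a countable dense $E\subset(0,1)$ inside a conull set on which $G$ is injective. Then $(G,E)$ is a decoder. Proposition 2.4 gives $\psi:X_p\to J$ such that $G\circ\psi$ has a dense orbit, starting at some $\sigma$.

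Define $\phi=g_{i+1}\circ\psi_i$ on $X_i$ for $i<p$, and $\phi=g_1\circ\psi$ on $X_p$. Then $\phi^p=G\circ\psi$ on $X_p$. All the maps involved have dense range, so the orbit of $\sigma$ is dense in every $X_i$. Finally, arrange the finitely many isolated points in a chain leading to $\sigma$. ∎

**Remark 3.3.** Local connectedness cannot be omitted from Theorem 2.1, because Cook [5] constructed a non-degenerate continuum whose only continuous self-maps are the identity and the constants. Nor can the generator always be a homeomorphism, since no homeomorphism of $[0,1]$ has a dense orbit.

## 4 Randomly Activated Architectures

In [15, Theorem 4.4], a non-degenerate random activation reaches each fixed open set with positive probability. That probability may depend on the set, so the statement does not give a dense orbit. If the generator is chosen to suit the law, then density holds almost surely and no non-degeneracy is needed.

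**Theorem 4.1.** *Let $\nu$ be any Borel probability measure on a Peano space $X$. There is a continuous, topologically mixing $\phi:X\to X$ such that, for a random element $\boldsymbol\sigma$ with law $\nu$,*
$$\mathbb P\big(\{\phi^n(\boldsymbol\sigma)\}_{n\ge0}\text{ is dense in }X\big)=1.$$
*If $\nu$ is admissible, then $\phi$ can also be chosen so that every $\phi^n(\boldsymbol\sigma)$ has law $\nu$ and, for each Borel set $U$,*
$$\frac1N\,\#\{0\le n<N:\ \phi^n(\boldsymbol\sigma)\in U\}\longrightarrow\nu(U)\quad\text{almost surely.}$$

**Proof.** If $\nu$ is admissible, take $\mu=\nu$. Otherwise, add an admissible measure to the non-atomic part of $\nu$, and normalize to obtain $\mu$. Let $D$ be a countable dense set containing the atoms of $\nu$. Apply Theorem 2.1 with an ergodic system, such as an irrational rotation.

Birkhoff's theorem, applied to a countable base, shows that $\mu$-almost every orbit is dense. This covers the non-atomic part of $\nu$. The orbit of an atom contains all but finitely many points of $D$, and is dense because $X$ has no isolated points. When $\mu=\nu$, the remaining assertions follow from invariance and Birkhoff's theorem. ∎

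**Example 4.2 (One Random Initialization).** In $C([0,1]^d)$, let $\nu$ be the law of
$$x\mapsto c_0+\sum_{i=1}^{N}c_i\tanh(\langle a_i,x\rangle+b_i),$$
where $N$ is geometric, the other parameters are standard Gaussian, and all are independent. This law has full support by [9], and it has no atoms because of $c_0$. It is concentrated on the $\sigma$-compact set of finite networks.

By Theorem 4.1, there is a single continuous map whose iterates, started from one such initialization, almost surely form a dense sequence of finite networks. Each iterate has the law of a fresh initialization.

## 5 Conclusion

Theorem 3.2 determines which locally connected Polish function spaces have a universal approximator generated by one activation and one continuous map. On the connected ones with more than one point, Theorems 2.1 and 3.1 show that the generator can preserve any admissible law while realizing any system of infinite order, and that finite order is the only obstruction to a topologically mixing model. Theorem 4.1 gives almost sure universality for every law of the activation.

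These are existence results. The generator depends on the prescribed data, and we make no claim about its smoothness or the cost of evaluating it.

## A Technical Lemmas

The first lemma is classical. Its proof uses the Mazurkiewicz–Moore–Menger theorem [16, §50]: connected open subsets of a locally connected complete metric space are path-connected.

**Lemma A.1.** *Let $U$ be a connected open subset of a Peano space, and let $C\subset[a,b]$ be closed and contain $a$ and $b$. Every continuous $\gamma:C\to U$ extends to a continuous map $[a,b]\to U$.*

**Proof.** Let $\varrho(x,y)$ be the infimum of the diameters of paths in $U$ from $x$ to $y$. By the theorem just quoted, $\varrho$ is a finite metric inducing the topology of $U$. Hence $\gamma$ is uniformly continuous for $\varrho$.

Fill the $j$-th gap $(a_j,b_j)$ of $C$ by a path in $U$ of diameter less than $\varrho(\gamma(a_j),\gamma(b_j))+2^{-j}$. If there are infinitely many gaps, these diameters tend to zero. The extension is therefore continuous. ∎

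To *shrink* a tower means to replace its last level by a subset of positive measure, and its other levels by the corresponding preimages.

**Lemma A.2.** *Let $(\Omega,m,T)$ be a system.*

*(i) If it has infinite order, then it has towers of every height.*

*(ii) For every $\eta>0$, any countable family of towers can be shrunk to a pairwise disjoint family of total measure less than $\eta$.*

**Proof.** (i) Fix $k\ge1$. The set of $\omega$ with $T^r\omega\ne\omega$ for all $1\le r\le k$ has positive measure, since otherwise $T^{k!}=\mathrm{id}$ almost everywhere. It is covered by the sets
$$B=A\setminus\bigcup_{r=1}^kT^{-r}A,$$
where $A$ runs through a countable algebra of Borel sets separating points. One such $B$ has positive measure, and $(T^{-k}B,\dots,B)$ is a tower.

(ii) Let the $j$-th tower have $k_j+1$ levels and last level $B^j$. Put $M_j=\max_{l\le j}k_l$. We inductively choose $C^j\subset B^j$ of positive measure and a measurable set $N^j$ such that
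$$C^j\subset\bigcap_{r=0}^{M_j}T^{-r}N^j,\qquad (k_j+1)\,m(N^j)\le4^{-j}\min\{\eta,m(C^1),\dots,m(C^{j-1})\}.$$
To do so, take a finite partition of $\Omega$ into sufficiently small sets. Some members $Z_0,\dots,Z_{M_j}$ make $C^j=B^j\cap\bigcap_rT^{-r}Z_r$ non-null. Take $N^j=\bigcup_rZ_r$.

Now put
$$\widetilde B^l=C^l\setminus\bigcup_{j>l}\ \bigcup_{r=0}^{k_j}T^{-r}N^j.$$
This retains at least two thirds of the measure of $C^l$. Let $j>l$. Since $\widetilde B^j\subset N^j$, we have $\widetilde B^l\cap T^{-r}\widetilde B^j=\emptyset$ for $0\le r\le k_j$. For $0\le r\le k_l$, we have $\widetilde B^j\subset T^{-r}N^j$ and $N^j\cap\widetilde B^l=\emptyset$, so $\widetilde B^j\cap T^{-r}\widetilde B^l=\emptyset$.

Every intersection of levels from two different shrunken towers is a preimage of one of these empty sets. The total measure of the towers is at most $\sum_j(k_j+1)m(N^j)<\eta$. ∎

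**Proof of Lemma 2.6.** Put $q(Z,a)=m(Z\cap\{\zeta=a\})$. Choose $\eta>0$ smaller than $\varepsilon/2$ and than every positive $q(Z,a)$. There are countably many feasible words. Choose a witnessing tower for each, and use Lemma A.2(ii) to make these towers disjoint, with union $Y$ of measure less than $\eta$.

On each tower, define $\xi'$ to spell the corresponding word. Put
$$p(Z,a)=m(Y\cap Z\cap\{\xi'=a\}),\qquad p_0(Z,a)=m(Y\cap Z\cap\{\zeta=a\}).$$
If $q(Z,a)=0$, then feasibility gives $p(Z,a)=0$. Otherwise $p(Z,a)<\eta<q(Z,a)$.

On $Z\setminus Y$, the letter $a$ must receive measure $q(Z,a)-p(Z,a)\ge0$, while $\zeta$ gives it measure $q(Z,a)-p_0(Z,a)$. Both families of numbers sum to $m(Z\setminus Y)$. Since $m$ is non-atomic, we can obtain the required measures by relabelling only the surplus. The total surplus is
$$\sum_{Z,a}\max\{p(Z,a)-p_0(Z,a),0\}\le m(Y).$$
The resulting coding displays every feasible word, has the required law on every $Z$, and differs from $\zeta$ on a set of measure at most $2m(Y)<\varepsilon$. ∎
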